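\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ci}{\mathrm{c}}
\newcommand{\di}{\mathrm{d}}

\title{Rerouting as Injection: A Short Proof of the LOAM Bounded Gap\\
in Cache-Enabled Computing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing routes, cache contents and computation sites together is a non-convex
problem, even when each network resource has a convex cost. In their LOAM
framework, Zhang and Yeh show that a strategy satisfying a modified KKT condition
costs no more than any competitor, up to an explicit term bilinear in the
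differences of their caching and traffic variables. Their proof is a long
summation argument. In this paper, we derive the same inequality from a single
tangent-plane bound, under the same assumptions: the costs are increasing, convex
and continuously differentiable, and strategies determine their traffic uniquely,
as loop-free ones do. We keep the given forwarding fractions fixed and reproduce
the competitor by injecting signed flow. The cost is convex in the injection, and
its partial derivatives are exactly the modified marginals that appear in the
condition.
\end{abstract}

\section{Introduction}

A dispersed computing network can answer a request by computing locally, by
passing the request to a neighbor, or by returning a stored result. These choices
load processors, links and caches, and a choice at one node changes the traffic at
others. Distributed algorithms typically let each node favor its options of least
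marginal cost. One then needs to know how good the resulting operating point is
for the network as a whole.

For the LOAM framework, Zhang and Yeh answer this question with a bounded-gap
theorem \cite[Theorem~2]{loam}, which is the subject of this paper.\footnote{It is
the one theorem proved in \cite{loam}. Of the other two, the offline approximation
is quoted from \cite{mitra}, and the convergence statement is attributed to an
extension of \cite{gallager}. We neither use nor reprove those two.}

On the one hand, results of this kind have an established method of proof.
Gallager \cite{gallager} obtained a sufficient condition for minimum-delay routing
by removing the traffic factor from the KKT condition. Similar conditions were
later given for forwarding with caching \cite{mindelay}, computation offloading
\cite{wiopt} and elastic caches \cite{elastic}. The proof in
\cite[Appendix~C]{loam} builds on the last two, and is the only earlier proof of
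the LOAM bound that we know. It weights the local inequalities by the competitor's
traffic and sums by parts. It then repeats the summation for the given strategy
and subtracts. All of this is done once for data requests and once for computation
requests, in more than thirty displayed formulas.

On the other hand, comparing two strategies is a classical task for Markov
decision processes. Performance difference formulas \cite{kakade,cao} pair the
marginal values of one policy with the state frequencies of the other. Objectives
that are convex or concave in the state--action frequencies are studied in
\cite{variational}, and Barakat et al.\ \cite{barakat} treat them by linearizing
and then invoking the linear theory. These works supply our weighting of a change
of strategy by the competitor's traffic. They do not treat a cache cost, which is
charged on a strategy variable regardless of traffic, and we use none of their
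results.

Our proof chooses coordinates in which no summation by parts is needed.
Specifically, we freeze the given forwarding fractions and allow signed flow to be
injected on every arc. Every competitor's flow arises from such an injection. The
cost is convex in the injection, and its gradient is the vector of modified
marginals. The infinitesimal form of this idea, that a small change of routing
acts like extra input at the next hop, underlies Gallager's derivative formulas
\cite{gallager}. Here it is used exactly, for a change of any size.

This paper contributes the following:
\begin{itemize}
\item We prove the LOAM bounded gap under its original assumptions (increasing,
convex, continuously differentiable costs and uniquely determined traffic). The
topology is arbitrary, and nodes without traffic are allowed. The proof has four
displayed formulas, and its tools are the chain rule and the tangent-plane
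inequality.
\item We note that the same argument bounds the gap of any feasible finite-cost
strategy in this model, with an explicit extra term for violating the modified
condition.
\end{itemize}

\section{Network model}
\label{sec:model}

\subsection{Computing network and request states}

The model is that of \cite{loam}. The network is a finite directed graph
$(\mathcal V,\mathcal E)$ in which every link has a reverse link. There are finite
catalogs $\mathcal F$ of computations and $\mathcal C$ of data objects, and object
$k$ is held permanently by the servers $\mathcal S_k\subseteq\mathcal V$. A
\emph{computation interest} (CI) asks for the result of computation $m$ on object
$k$. A node that takes on the computation issues a \emph{data interest} (DI) for
$k$. Either kind of interest may be answered from a cache, and the response
retraces its path.

To write both kinds in one notation, we use the standard device of a layered graph
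(see, e.g., \cite{layered}). A \emph{state} $u$ is a triple $(i,m,k)$ for a CI at
node $i$, or a pair $(i,k)$ for a DI at node $i$. There are three types of
\emph{arcs} $(u,v)$:
\begin{itemize}
\item $(i,m,k)\to(j,m,k)$ for $(i,j)\in\mathcal E$. Unit flow adds the result size
$L^\ci_{mk}$ to the link load $F_{ji}$.
\item $(i,m,k)\to(i,k)$. Unit flow adds the workload $W_{imk}$ to the processor
load $G_i$.
\item $(i,k)\to(j,k)$ for $(i,j)\in\mathcal E$. Unit flow adds the data size
$L^\di_k$ to the link load $F_{ji}$.
\end{itemize}
Table~\ref{tab:notation} translates our symbols into those of \cite{loam}.

\subsection{Forwarding and caching strategies}

A strategy $(\by,\bphi)$ specifies the fraction $y_u$ of interests at state $u$
answered from the cache, and the fraction $\phi_{uv}$ sent along each arc $(u,v)$.
It satisfies
\begin{equation}
\label{eq:conservation}
y_u\ge0,\qquad \phi_{uv}\ge0,\qquad
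y_u+\sum_v\phi_{uv}=
\begin{cases}
0,&\text{if }u=(i,k)\text{ with }i\in\mathcal S_k,\\
1,&\text{otherwise.}
\end{cases}
\end{equation}
Let $r_u\ge0$ be the exogenous request rate at $u$, which is zero at DI states.
The \emph{traffic} $t_u$ and the arc flows $f_{uv}$ obey
\begin{equation}
\label{eq:traffic}
f_{uv}=t_u\phi_{uv},\qquad t_v=r_v+\sum_u f_{uv}.
\end{equation}
As in \cite{loam}, a feasible strategy is understood to determine its traffic
uniquely. Equivalently, $I-\Phi$ is invertible, where $\Phi=[\phi_{uv}]$ has zero
entries off the arcs. This holds for every loop-free strategy, because $\Phi$ is
then nilpotent. In row vectors,
$\bt=\br(I-\Phi)^{-1}\ge\boldsymbol0$.\footnote{Non-negativity also holds with
loops: $\Phi$ is substochastic, so
$(I-\Phi)^{-1}=\lim_{\theta\uparrow1}\sum_{n\ge0}\theta^n\Phi^n\ge0$.}

\subsection{Problem formulation}

Let $L_u$ be the size of the item requested at $u$, that is, $L^\ci_{mk}$ or
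$L^\di_k$. The cache size $Y_i$ is the sum of $L_uy_u$ over the states at node
$i$.\footnote{Section~2 of \cite{loam} counts cached items, whereas its marginals,
its Theorem~2 and its proof weight them by size. We follow the theorem. Any
non-negative weights $L_u$ would do.} The problem is to minimize, over feasible
strategies,
\begin{equation}
\label{eq:cost}
T(\by,\bphi)=H(\bff,\by):=
\sum_{(i,j)\in\mathcal E}D_{ij}(F_{ij})
+\sum_{i\in\mathcal V}C_i(G_i)+\sum_{i\in\mathcal V}B_i(Y_i).
\end{equation}
The costs $D_{ij}$, $C_i$ and $B_i$ are increasing, convex and continuously
differentiable. Like queueing delays, they may equal $+\infty$ at and above a
capacity. To have two-sided derivatives at zero load, we extend each to negative
arguments by its tangent at $0$.

The loads are linear in $(\bff,\by)$. Hence $H$ is convex, and it is
differentiable wherever it is finite. The function $T$ need not be convex, since
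$\bff$ depends nonlinearly on $\bphi$.

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
arc $(u,v)$ & $\phi_{uv}$ & $f_{uv}$ & $\partial H/\partial f_{uv}$
 & $\delta_{uv}$\\
\midrule
$(i,m,k)\to(j,m,k)$ & $\phi^\ci_{ij}(m,k)$ & $f^\ci_{ij}(m,k)$
 & $L^\ci_{mk}D'_{ji}(F_{ji})$ & $\delta^\ci_{ij}(m,k)$\\[2pt]
$(i,m,k)\to(i,k)$ & $\phi^\ci_{i0}(m,k)$ & $g_i(m,k)$
 & $W_{imk}C'_i(G_i)$ & $\delta^\ci_{i0}(m,k)$\\[2pt]
$(i,k)\to(j,k)$ & $\phi^\di_{ij}(k)$ & $f^\di_{ij}(k)$
 & $L^\di_kD'_{ji}(F_{ji})$ & $\delta^\di_{ij}(k)$\\
\midrule
state $u$ & $y_u$ & $t_u$ & $\gamma_u$ & $\delta_u$\\
\midrule
$(i,m,k)$ & $y^\ci_i(m,k)$ & $t^\ci_i(m,k)$ & $\gamma^\ci_i(m,k)$
 & $\delta^\ci_{imk}$\\[2pt]
$(i,k)$ & $y^\di_i(k)$ & $t^\di_i(k)$ & $\gamma^\di_i(k)$
 & $\delta^\di_{ik}$\\
\bottomrule
\end{tabular}
\caption{Our notation (headings) and that of \cite{loam} (entries)}
\label{tab:notation}
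\end{table}

\section{Bounded gap: rerouting as injection}
\label{sec:gap}

In this section, we recall the modified marginals, state the bound, and explain
why it follows from ordinary convexity.

\subsection{Closed-form marginals}

Fix a feasible $(\by,\bphi)$ of finite cost, so that marginals exist. Let
$\partial T/\partial r_v$ be the marginal cost of extra input at state $v$, with
the strategy held fixed. This is the quantity written $\partial T/\partial t_v$ in
\cite{loam}.\footnote{It is computed there from the recursion
$\boldsymbol\pi=\boldsymbol c+\Phi\boldsymbol\pi$, where
$c_u=\sum_v\phi_{uv}\,\partial H/\partial f_{uv}$. The two descriptions agree:
since $\bt=\br(I-\Phi)^{-1}$, the chain rule gives
$\nabla_{\br}T=(I-\Phi)^{-1}\boldsymbol c$, which is the unique solution of the
recursion.}
For a state $u$ at node $i$, put
$b_u=\partial H/\partial y_u=L_uB_i'(Y_i)\ge0$. The \emph{modified marginals} and
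their minimum are
\begin{equation}
\label{eq:marginals}
\delta_{uv}=\frac{\partial H}{\partial f_{uv}}+\frac{\partial T}{\partial r_v},
\qquad
\gamma_u=\frac{b_u}{t_u},
\qquad
\delta_u=\min\Bigl\{\gamma_u,\ \min_v\delta_{uv}\Bigr\},
\end{equation}
where $\gamma_u=\infty$ if $t_u=0$, and the inner minimum is over the arcs leaving
$u$.\footnote{A footnote in \cite{loam} gives non-neighbors the marginal $0$,
where $\infty$ appears to be intended. Our proof covers both readings. It needs
only that $\delta_u$ is a finite lower bound on the modified marginals at $u$ for
which \eqref{eq:condition} holds.}
A state with no outgoing arc has $y_u$ fixed by \eqref{eq:conservation}, and we
omit it from the conditions and sums below. At all other states $\delta_u$ is
finite.

\subsection{Modified KKT condition and the bound}

The modified condition asks each state to use only options of least modified
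marginal.

\begin{theo}[Zhang and Yeh {\cite[Theorem~2]{loam}}]
\label{thm:gap}
In the model of Section~\ref{sec:model}, let $(\by,\bphi)$ be a feasible strategy
of finite cost such that, for all arcs $(u,v)$ and states $u$,
\begin{equation}
\label{eq:condition}
\phi_{uv}>0\ \Longrightarrow\ \delta_{uv}=\delta_u,
\qquad\qquad
y_u>0\ \Longrightarrow\ \gamma_u=\delta_u.
\end{equation}
Then every feasible $(\by^\dagger,\bphi^\dagger)$, with traffic $\bt^\dagger$,
satisfies
\begin{equation}
\label{eq:gap}
T(\by^\dagger,\bphi^\dagger)-T(\by,\bphi)\ \ge\
\sum_u\delta_u\,(y_u-y_u^\dagger)\,(t_u^\dagger-t_u).
\end{equation}
\end{theo}

\begin{proof}
The proof is in Appendix~\ref{app:gap}.
\end{proof}

By Table~\ref{tab:notation}, the DI states and the CI states in \eqref{eq:gap}
give exactly the two sums in the statement of \cite{loam}.

\subsection{Interpretation and a corollary}

The proof rests on writing the competitor's flow as
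\[
f^\dagger_{uv}
=\underbrace{t^\dagger_u\,\phi_{uv}}_{\text{given fractions}}
+\underbrace{t^\dagger_u\,(\phi^\dagger_{uv}-\phi_{uv})}_{\text{signed injection}}.
\]
A unit injected on $(u,v)$ pays for that arc and then behaves as new input at $v$,
so its marginal cost is $\delta_{uv}$. With the fractions frozen, flows respond
linearly to injections, so these marginal costs give a global lower bound on the
change in cost. For linear costs that bound is an equality, and its forwarding
part is the network form of the performance difference formula \cite{kakade,cao}.

This view also explains the shape of \eqref{eq:gap}. Raising $y_u$ by $\eta$ costs
at least $\delta_ut_u\eta$ in storage, because \eqref{eq:condition} prices the
cache at the \emph{given} traffic. It saves at most $\delta_ut_u^\dagger\eta$ in
forwarding, because the flow withdrawn is proportional to the \emph{competitor's}
traffic. The gap is the mismatch between the two. It vanishes when
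$\by^\dagger=\by$, which recovers sufficiency of Gallager's type for fixed caches.

Condition \eqref{eq:condition} enters only in the last step of the proof. The
argument therefore also covers strategies that violate it, such as the iterates of
an algorithm that has not converged.

\begin{cor}
\label{cor:residual}
In the model of Section~\ref{sec:model}, let $(\by,\bphi)$ and
$(\by^\dagger,\bphi^\dagger)$ be feasible, with $T(\by,\bphi)<\infty$. Then
\eqref{eq:gap} holds after subtracting from its right side the residual
\[
R=\sum_{(u,v)}t_u^\dagger\,\phi_{uv}\,(\delta_{uv}-\delta_u)
+\sum_u y_u\,(b_u-t_u\delta_u).
\]
\end{cor}

\begin{proof}
The proof is in Appendix~\ref{app:residual}.
\end{proof}

\section{Conclusion}

We gave a short proof of the LOAM bounded gap under its original assumptions. Once
a change of forwarding is written as an injection into the unchanged network, the
modified marginals become the gradient of a convex function. The theorem is the
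tangent-plane inequality for that function, combined with the conservation of
fractions at each state.

\appendix

\section{Proof of Theorem \ref{thm:gap}}
\label{app:gap}

Write $\Delta x=x^\dagger-x$ for any quantity $x$. Keep $\bphi$ fixed, and inject
a real amount $z_{uv}$ on each arc:
\begin{equation}
\label{eq:injection}
\tilde f_{uv}=\tilde t_u\phi_{uv}+z_{uv},
\qquad
\tilde t_v=r_v+\sum_u\tilde f_{uv}.
\end{equation}
Thus $\tilde{\bt}$ is the traffic of $\bphi$ under the inputs
$r_v+\sum_uz_{uv}$. Since $I-\Phi$ is invertible, \eqref{eq:injection} has a
unique solution, and it is affine in $\bz$. Hence
$\Psi(\bz,\by'):=H(\tilde{\bff}(\bz),\by')$ is convex, and
$\Psi(\boldsymbol0,\by)=T(\by,\bphi)$. The variable $z_{uv}$ is added once to the
flow on $(u,v)$ and once to the input at $v$. So at $(\boldsymbol0,\by)$ the chain
rule gives
\[
\frac{\partial\Psi}{\partial z_{uv}}
=\frac{\partial H}{\partial f_{uv}}+\frac{\partial T}{\partial r_v}=\delta_{uv},
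\qquad
\frac{\partial\Psi}{\partial y'_u}=b_u.
\]

Now take $z_{uv}=t_u^\dagger\,\Delta\phi_{uv}$. By \eqref{eq:traffic} for
$\bphi^\dagger$, the pair $(\bt^\dagger,\bff^\dagger)$ solves
\eqref{eq:injection}, so $\Psi(\bz,\by^\dagger)=T(\by^\dagger,\bphi^\dagger)$. A
convex function lies above its tangent plane, and therefore
\begin{equation}
\label{eq:tangent}
\Delta T\ \ge\
\sum_u\Bigl(t_u^\dagger\sum_v\delta_{uv}\,\Delta\phi_{uv}+b_u\,\Delta y_u\Bigr).
\end{equation}

By \eqref{eq:marginals} and \eqref{eq:condition}, we have
$\delta_{uv}\ge\delta_u$ with equality if $\phi_{uv}>0$, and
$b_u\ge t_u\delta_u$ with equality if $y_u>0$. (If $t_u=0$, the second inequality
reads $b_u\ge0$, and $\gamma_u=\infty>\delta_u$ forces $y_u=0$.) Only a positive
fraction can decrease, so
$\delta_{uv}\Delta\phi_{uv}\ge\delta_u\Delta\phi_{uv}$ and
$b_u\Delta y_u\ge t_u\delta_u\Delta y_u$. Finally, $t_u^\dagger\ge0$, and
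$\sum_v\Delta\phi_{uv}=-\Delta y_u$ by \eqref{eq:conservation}. Thus
\eqref{eq:tangent} yields
\[
\Delta T\ \ge\
\sum_u\delta_u\bigl(-t_u^\dagger\,\Delta y_u+t_u\,\Delta y_u\bigr)
=\sum_u\delta_u\,(y_u-y_u^\dagger)\,(t_u^\dagger-t_u),
\]
which is \eqref{eq:gap}. \qed

\section{Proof of Corollary \ref{cor:residual}}
\label{app:residual}

Inequality \eqref{eq:tangent} was obtained without \eqref{eq:condition}. Since
$\sum_v\Delta\phi_{uv}=-\Delta y_u$, its right side equals the right side of
\eqref{eq:gap} plus
\[
\sum_{(u,v)}t_u^\dagger\,(\delta_{uv}-\delta_u)\,\Delta\phi_{uv}
+\sum_u(b_u-t_u\delta_u)\,\Delta y_u.
\]
The coefficients of $\Delta\phi_{uv}$ and $\Delta y_u$ are non-negative, by
\eqref{eq:marginals} and $t_u^\dagger,b_u\ge0$. As
$\Delta\phi_{uv}\ge-\phi_{uv}$ and $\Delta y_u\ge-y_u$, the displayed expression
is at least $-R$. \qed

\end{document}
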